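\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A Reweighted Composite Likelihood Approach to Optimally Robust Estimation of Markov Random Fields at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
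\maketitle

\begin{abstract}
Composite likelihoods make Markov random fields estimable when the full likelihood is intractable. They can be robustified by downweighting each component separately, as in the minimum composite density power divergence estimator, but a fraction $\eps$ of outlying cases can then cause a bias of order $\eps\sqrt d$ in dimension $d$. For Ising models, polynomial-time estimators with dimension-free bias have required weak dependence, and they lose a logarithmic factor.

We remove both limitations for fields of bounded degree. Our estimator gives each case a weight of density-power form, in a metric learned from the data, and gives each conditional component the average of that weight over the component's own cell. Under casewise contamination of level $\eps$ and cellwise contamination of level $\eta$, its Euclidean bias is $O(\eps+\eta\sqrt d)$, which is optimal among all estimators. This holds at every temperature, for interactions of any fixed order, and with the graph and both contamination levels unknown. If the graph is known, the sampling error is also optimal up to a logarithm.

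The estimator runs in polynomial time and needs only one-dimensional sums or integrals. It neither evaluates the normalizing constant nor samples from the model, so it also applies where those tasks are NP-hard.
\end{abstract}

\section{Introduction}

Markov random fields describe many dependent variables through local interactions. Their likelihood contains a normalizing constant that can be NP-hard to approximate, even for Ising models of bounded degree, once the interactions are strong (Sly and Sun, 2014). This is the low-temperature regime. The composite likelihood (CL) formed from the single-cell conditional densities avoids that constant (Besag, 1975). With clean data, methods based on these conditionals recover a sparse field in polynomial time at every temperature (Bresler, 2015; Klivans and Meka, 2017; Vuffray et al., 2020).

Data may, however, contain outlying cases as well as outlying cells (Alqallaf et al., 2009). Ghosh, Agostinelli and Basu (2026) asked whether the tractability of CL can be reconciled with robustness against both. Their minimum composite density power divergence estimator (MCDPDE) applies the divergence of Basu et al.\ (1998) to each component. They developed its theory in fixed dimension, and left open whether robustness survives as the dimension grows and whether adaptive component weights can improve it. We shall see that the MCDPDE can have bias of order $\eps\sqrt d$ for every choice of its tuning parameter and constant weights. An outlying case can look ordinary to each component and still push all of them in the same direction.

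Algorithmic robust statistics addresses this accumulation. The closest result is that of Diakonikolas, Kane, Stewart and Sun (2021), who estimate an Ising model in polynomial time with error $O(\eps\log(1/\eps))$. They allow dense graphs and a stronger adversary than we do. However, they require Dobrushin's high-temperature condition, which provides both concentration and a sampler for the fitted model. Cheng et al.\ (2018) treat Bayesian networks of known structure, whose likelihood is tractable. Prasad et al.\ (2020) bound the error in each neighborhood of an Ising model under casewise contamination, and adding such bounds over all neighborhoods costs a factor $\sqrt d$. Goel et al.\ (2019) study independent failures of cells. The optimal casewise error $O(\eps)$ was attained in polynomial time for Gaussian data by Diakonikolas et al.\ (2018), using Gaussian concentration. For other robust procedures in unnormalized models, see Barp et al.\ (2019) and Wang et al.\ (2026).

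These results leave the following question. \emph{Can a polynomial-time CL method be as robust as the best of all estimators, even where the joint model is computationally intractable?} We show that it can, for fields of bounded degree. Our contributions are as follows.

\begin{enumerate}
\item[(i)] We construct component weights that depend on the whole case but leave the composite score exactly unbiased. The weights are learned in one pass through a batch of observations.

\item[(ii)] We prove that the resulting estimator has bias $O(\eps+\eta\sqrt d)$, with an explicit finite-sample bound. No mixing condition, decay of correlations or lower bound on the nonzero interactions is assumed. To our knowledge, this is the first polynomial-time estimator with dimension-free casewise bias for Ising models at arbitrary temperature, and the first with bias $O(\eps)$ even at high temperature.

\item[(iii)] We show that no estimator improves on this bias, and that the MCDPDE can miss its casewise term by a factor $\sqrt d$.
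\end{enumerate}

Several ingredients have a history. Unbiased estimating equations built from conditional distributions are treated in general by Baddeley (2000), and Barp et al.\ (2019) use weighted identities of this kind for robustness. Chatterjee (2007) bounded the variance of the pseudo-likelihood score without a high-temperature condition. Dong et al.\ (2019) locate outliers by regret minimization, and Balakrishnan et al.\ (2017) use a semidefinite relaxation for sparse directions. Vuffray et al.\ (2020) fit interactions from the highest order downwards. The new ingredients are the weights in \eqref{EQ:weights} and the statistic \eqref{EQ:A} from which they are learned.

Section~\ref{SEC:method} defines the model and the estimator. Section~\ref{SEC:theory} states the results, and Section~\ref{SEC:disc} discusses their limits. Technical lemmas and all proofs are in Appendices~\ref{APP:tech} and~\ref{APP:proofs}.

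\section{The Reweighted Composite Likelihood Estimation}\label{SEC:method}

\subsection{Model Set-up and Composite Likelihood}

Each of $d$ cells takes values in a probability space $(\cX,\nu)$. Let $1,\phi_1,\ldots,\phi_q$ be orthonormal in $L^2(\nu)$, with $|\phi_i|\le b$. An \emph{interaction} $\alpha$ consists of a set $S_\alpha$ of between $1$ and $k$ cells, together with a label $\alpha_j\in\{1,\ldots,q\}$ for each $j\in S_\alpha$. Its \emph{order} is $|S_\alpha|$ and its statistic is $\phi_\alpha(x)=\prod_{j\in S_\alpha}\phi_{\alpha_j}(x_j)$. These statistics form a vector $\phi(x)\in\mathbb R^p$, with $p\le(qd+1)^k$. The model $F_\theta$ has density
\[
f_\theta(x)\propto\exp\{\theta^\top\phi(x)\}
\]
with respect to $\nu^d$.

Let $I_j=\{\alpha:j\in S_\alpha\}$. For $a\in\mathbb R^p$, write $a_{(j)}$ for its restriction to $I_j$ and $a^{[h]}$ for its part of order $h$. The parameter space and a convex set containing it are
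\begin{align*}
\Theta&=\{\theta:\|\theta\|_\infty\le\lambda,\ \theta^{[h]}_{(j)}\text{ has at most $D$ nonzero entries for all }j,h\},\\
\cC&=\{\theta:\|\theta\|_\infty\le\lambda,\ \|\theta^{[h]}_{(j)}\|_1\le\lambda D\text{ for all }j,h\}.
\end{align*}
The constants $D$ and $\lambda$ are arbitrary, which is what we mean by every temperature. In general the support of $\theta$ is unknown. We say that the \emph{structure is known} if we are given a set of interactions that contains the support and obeys the degree bound. In that case all other coordinates are deleted, so that $p\le kDd$.

Let $x^{j\to y}$ denote $x$ with cell $j$ replaced by $y$, and let $f_{\theta,j}(y\mid x_{-j})$ be the conditional density of that cell. Define
\[
\E_{\theta,j}g(x)=\int g(x^{j\to y})f_{\theta,j}(y\mid x_{-j})\,d\nu(y),\qquad
u_{\theta,j}=\phi-\E_{\theta,j}\phi,\qquad u_\theta=\sum_{j=1}^du_{\theta,j}.
\]
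Then $u_{\theta,j}$ is the score of the $j$th component and $u_\theta$ is the composite score.

\subsection{The Weights and their Computation}

We use the norm $\|a\|_{1,2}=(\sum_j\|a_{(j)}\|_1^2)^{1/2}$. It satisfies $\|a\|_2\le\|a\|_{1,2}$ and $\|a\|_1\le\sqrt d\,\|a\|_{1,2}$. On differences of elements of $\Theta$, it is at most $k\sqrt{2D}$ times the Euclidean norm. For a positive semidefinite $p\times p$ matrix $Z$, put
\[
|v|_Z=(v^\top Zv)^{1/2},\qquad z_j=\Big(\sum_{\alpha,\alpha'\in I_j}|Z_{\alpha\alpha'}|\Big)^{1/2}.
\]
Matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\tau$ are entrywise, and $\langle Z,A\rangle=\tr(ZA)$. The set of admissible metrics is
\[
\cZ=\Big\{Z\succeq0:\ \sum_jz_j^2\le1,\ \|Z\|_1\le d\Big\}.
\]
It is compact and convex, and it contains $aa^\top$ whenever $\|a\|_{1,2}\le1$.

Given a current estimate $\theta$, a constant $\beta>0$ and $M\in\cZ$, define a case weight and $d$ component weights by
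\begin{equation}\label{EQ:weights}
w_M(x)=\exp\{-\beta|u_\theta(x)|_M^2\},\qquad \omega_j(x)=\E_{\theta,j}w_M(x).
\end{equation}
Two facts motivate this choice. First, $\omega_j$ does not depend on $x_j$. The weighted score $\sum_j\omega_ju_{\vartheta,j}$ therefore has mean zero under $F_\vartheta$, for all $\vartheta$, $\theta$ and $M$. In particular, downweighting clean cases creates no bias.

Second, let $H$ be any distribution of outliers and let $M$ minimize $\E_Hw_M$ over $\cZ$. The first-order condition gives
\[
\E_H\big[w_M|u_\theta|_Z^2\big]\le\E_H\big[w_M|u_\theta|_M^2\big]\le1/\beta\qquad\text{for all }Z\in\cZ.
\]
Thus a single metric controls the outliers in all directions at once.

Since $H$ is unknown, we learn $M$ from the matrix
\begin{equation}\label{EQ:A}
A_M(x)=\sum_{j=1}^d\E_{\theta,j}(w_Mu_\theta)(x)\;u_{\theta,j}(x)^\top .
\end{equation}
It has mean zero under $F_\theta$, yet at every point it behaves like $w_Mu_\theta u_\theta^\top$ (Lemma~\ref{LEM:smooth}). Its mean under contamination therefore exposes the outliers, although no moment of $F_\theta$ has been computed.

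\paragraph{One round of the algorithm.}
The inputs are $\theta\in\Theta$, a radius $r>0$ and two fresh batches $X_1,\ldots,X_N$ and $X_1',\ldots,X_N'$. Put $\beta=\beta_0/(1+r)^2$, where $\beta_0\in(0,1]$ is a constant.

\begin{enumerate}
\item \emph{Learn the metric.} For $t=1,\ldots,N$, set
\begin{equation}\label{EQ:ftrl}
Z_t=\arg\max_{Z\in\cZ}\Big\{\sum_{s<t}\langle Z,A_s\rangle-\frac{\sqrt{N\log p}}{d}\|Z\|_\tau^2\Big\},\qquad\tau=1+\frac1{2\log p},
\end{equation}
together with $M_t=N^{-1}\sum_{s<t}Z_s$ and $A_t=A_{M_t}(X_t)$. Finally put $M=N^{-1}\sum_{t\le N}Z_t$. If the structure is known, replace \eqref{EQ:ftrl} by
\begin{equation}\label{EQ:mmw}
Z_t=c_0\,\frac{\exp(\gamma\sum_{s<t}\widetilde A_s)}{\tr\exp(\gamma\sum_{s<t}\widetilde A_s)},\qquad
\widetilde A_s=\frac{A_s+A_s^\top}2,\quad c_0=\frac1{k^2D},\quad\gamma=\frac{c_1r}{d(1+r)},
\end{equation}
where $c_1>0$ is a small constant.

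\item \emph{Maximize the weighted CL.} With $\omega_j$ computed from this $M$, form the concave function
\[
L(\vartheta)=\frac1N\sum_{i=1}^N\sum_{j=1}^d\omega_j(X_i')\log f_{\vartheta,j}(X'_{ij}\mid X'_{i,-j}).
\]
Build the output $\theta_+$ in the order $h=k,\ldots,1$. Hold the parts of order above $h$ at their values in $\theta_+$. Maximize $L$ over $\vartheta\in\cC$ subject to $\|\vartheta^{[i]}-\theta^{[i]}\|_{1,2}\le r$ for $i\le h$. If $\widetilde\theta$ is a maximizer, set $\theta_+^{[h]}=\Pi\widetilde\theta^{[h]}$. The pruning map $\Pi$ keeps entry $\alpha$ if it is among the $D$ largest in absolute value in $I_j$ for every $j\in S_\alpha$, and sets it to zero otherwise. Ties are broken in a fixed order.
\end{enumerate}

Given $n$ observations, start from $\theta=0$ and run $T=\lceil\log_2n\rceil$ rounds, with $N=\lfloor n/(2T)\rfloor$ and radii $r_s=2^{-s}kD\lambda\sqrt d$ for $s=0,\ldots,T-1$. The last output $\widehat\theta_n\in\Theta$ is the \emph{reweighted CL estimator} (RCLE). It does not use the contamination levels.

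\begin{remark}[Computational cost]
The algorithm evaluates polynomially many integrals over a single cell and solves $O(n)$ convex programs in $O(p^2)$ variables. Inverse-polynomial accuracy suffices, since it adds only negligible terms to \eqref{EQ:regret} and to the comparison of objective values in Step~5 of Appendix~\ref{APP:round}. For finite $\cX$, the running time is thus polynomial in $n$ and $d^k$, with exponents that do not depend on $D$ or $\lambda$.
\end{remark}

\subsection{Illustrative Examples}

\begin{example}[Binary fields]\label{EX:ising}
Take $\cX=\{-1,1\}$, uniform $\nu$ and $\phi_1(y)=y$. The case $k=2$ is the Ising model with external fields. Up to the coding of the two states, this is the binary field considered by Ghosh et al.\ (2026). Ferromagnets, antiferromagnets and spin glasses on graphs of degree at most $D$ are all covered, on both sides of any phase transition.
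\end{example}

\begin{example}[Categorical and circular fields]
For finite $\cX$ and a complete orthonormal basis, we obtain Potts models and general sparse log-linear models. On the circle, $\phi_1=\sqrt2\cos$ and $\phi_2=\sqrt2\sin$ give continuous, non-elliptical fields with von Mises conditionals.
\end{example}

\section{Theoretical Properties}\label{SEC:theory}

\subsection{Notation and Assumptions}

Throughout, $d\ge2$ and $n\ge8$. The letters $c$ and $C$ denote positive constants that depend only on $(k,D,\lambda,q,b)$ and may change from line to line. The true parameter is $\theta^*\in\Theta$.

\begin{assumption}[Cellwise contamination]\label{ASS:cell}
Let $Y\sim F_{\theta^*}$. Let $(B,U)$ be independent of $Y$, where $U$ is any random element and $B\in\{0,1\}^d$ satisfies $P(B_j=1)\le\eta$ and $P(B_j=B_l=1)\le\eta^2$ for $j\ne l$. For arbitrary measurable maps $g_j$, let $G_0$ be the law of the vector with cells
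\[
X_j=Y_j\ \text{ if }B_j=0,\qquad X_j=g_j(Y_j,U)\ \text{ if }B_j=1.
\]
\end{assumption}

\begin{assumption}[Casewise contamination]\label{ASS:case}
The $n$ observations are independent with law $G=(1-\eps)G_0+\eps H$, where $H$ is arbitrary.
\end{assumption}

Assumption~\ref{ASS:cell} includes the fully independent contamination model of Alqallaf et al.\ (2009), with any joint law for the replacement values. It also includes errors that depend on the original cell, such as sign flips. Assumption~\ref{ASS:case} is Huber's model.

\subsection{Finite-Sample Error and Optimality}

The following is our main result. Its proof is in Appendices~\ref{APP:round} and~\ref{APP:main}.

\begin{theorem}\label{THM:main}
There are positive constants $\beta_0,c_1,\eps_0,C$, depending only on $(k,D,\lambda,q,b)$, with the following property. Suppose that Assumptions~\ref{ASS:cell}--\ref{ASS:case} hold with $\eps\le\eps_0$, and put $\ell_n=\log(nd)/\sqrt n$. With probability at least $1-1/(nd)$, the RCLE satisfies
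\begin{equation}\label{EQ:main}
\|\widehat\theta_n-\theta^*\|_2\le C\Big(\eps+\eta\sqrt d+\sqrt d\,\ell_n+\sqrt{\eps d\,\ell_n}\Big).
\end{equation}
If the structure is known, the last term can be omitted.
\end{theorem}

The error is therefore $O(\eps+\eta\sqrt d)$ once $n\ge d^2\log^2(nd)/\eps^2$, whatever the fixed order $k$ of the interactions. With known structure, $n\ge d\log^2(nd)/\eps^2$ suffices. Since $\Theta$ has diameter $O(\sqrt d)$, the bounds also hold in expectation.

The next statement, which follows from standard arguments, applies to all estimators regardless of their computational cost.

\begin{proposition}\label{PROP:lower}
In Example~\ref{EX:ising}, let $\lambda\ge1$ and $\eps,\eta\le1/4$. Every estimator $\check\theta$ satisfies
\[
\sup\E\|\check\theta-\theta^*\|_2\ge c\big(\eps+\eta\sqrt d+\sqrt{d/n}\big),
\]
where the supremum is over $\theta^*\in\Theta$ and the laws allowed by Assumptions~\ref{ASS:cell}--\ref{ASS:case}. This remains true for any known structure that contains the $d$ external fields.
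\end{proposition}

Thus both contamination terms in \eqref{EQ:main} are optimal. With known structure, the RCLE is minimax optimal at every sample size, up to the logarithm in the sampling term.

When the true field mixes well, the guarantee extends to the whole distribution.

\begin{corollary}\label{COR:tv}
In the setting of Theorem~\ref{THM:main}, suppose that $F_{\theta^*}$ satisfies the Poincar\'e inequality $\Var g\le C_P\sum_j\E(g-\E_{\theta^*,j}g)^2$ for all bounded $g$. Then the total variation distance between $F_{\widehat\theta_n}$ and $F_{\theta^*}$ obeys the bounds of the theorem, with $C$ replaced by $C\sqrt{C_P}$.
\end{corollary}

For homogeneous Ising models of bounded degree, $C_P$ is free of $d$ in the interior of the tree-uniqueness regime (Chen, Liu and Vigoda, 2021), which extends beyond Dobrushin's condition.

\subsection{Robustness: Comparison with Component-wise Downweighting}

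For binary fields, the MCDPDE with tuning parameter $\beta>0$ and constant weights $v_j>0$ minimizes the sample mean of
\[
\sum_jv_j\Big\{\sum_{y=\pm1}P_\theta(y\mid x_{-j})^{1+\beta}-\Big(1+\frac1\beta\Big)P_\theta(x_j\mid x_{-j})^\beta\Big\},
\]
where $P_\theta(\cdot\mid x_{-j})$ is the conditional probability of cell $j$.

\begin{proposition}\label{PROP:dpd}
In Example~\ref{EX:ising}, fix a structure with $p$ interactions. For all $\beta$ and $v_j$, the influence function of the MCDPDE at $F_0$ is $y\mapsto\phi(y)$, whose norm is $\sqrt p$ at every $y$. If the structure consists of the $d$ external fields, the bias of the MCDPDE at $(1-\eps)F_0+\eps\delta_{(1,\ldots,1)}$ is exactly $\sqrt d\,\operatorname{artanh}\eps$.
\end{proposition}

This answers the weighting question of Ghosh et al.\ (2026) for these models. Tuning the constants $v_j$ cannot remove the factor $\sqrt d$, whereas weights that depend on the other cells of the case remove it entirely.

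\section{Discussion and Future Directions}\label{SEC:disc}

For Markov random fields of bounded degree, working with single-cell conditionals in polynomial time costs only a constant factor in contamination bias. The weights resemble those of the density power divergence for Gaussian data, with two changes. Their metric is learned, which removes the dimension from the casewise bias. They are also averaged over the cell being predicted, which removes the logarithmic factor usually incurred by discarding clean cases.

Several limitations remain. First, the constants, including $\eps_0$, deteriorate with the degree and the interaction strength. We have not optimized them or tested the algorithm numerically. Dense low-temperature fields and unbounded sufficient statistics are not covered.

Second, with unknown structure the last term of \eqref{EQ:main} can dominate when $n$ lies between roughly $1/\eps^2$ and $d^2/\eps^2$. A similar quadratic requirement is believed to be necessary for efficient robust estimation of a sparse mean (Diakonikolas, Kane and Stewart, 2017). We do not prove that it is necessary here.

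Finally, the casewise outliers in our model are added independently of the clean sample. If an adversary may also delete chosen cases, there is statistical query evidence that error $O(\eps)$ is unattainable in polynomial time, even for independent binary cells (Diakonikolas, Kane and Sun, 2022).

\appendix

\section{Technical Details}\label{APP:tech}

Fix $\theta\in\Theta$ and $r>0$ with
\begin{equation}\label{EQ:standing}
\|\theta-\theta^*\|_{1,2}\le r,\qquad\eta\sqrt d\le r .
\end{equation}
Write $u_j$, $u$ and $\E_j$ for the objects defined at $\theta$, and $u_j^*$, $u^*$ and $\E_j^*$ for those at $\theta^*$. Let $\cN(j)$ consist of $j$ and the cells that share with $j$ an interaction in the support of $\theta$ or of $\theta^*$. This relation is symmetric, and $|\cN(j)|\le C$. For $Z\in\cZ$, put $\bar z_l=\sum_{j\in\cN(l)}z_j$. Then
\[
\sum_l\bar z_l^2\le C,\qquad\sum_lz_l\le\sum_l\bar z_l\le C\sqrt d .
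\]
We write $\bar m_l$ for the same quantity computed from $M\in\cZ$.

\begin{lemma}[Local bounds]\label{LEM:local}
The vector $u_j$ is supported on $I_j$, and the entries of $u_j$ and $u$ are bounded by $C$. The same holds for $u_j^*$ and $u^*$. Moreover, for $Z\in\cZ$:
\begin{enumerate}
\item[(a)] $|u_j|_Z+|u_j^*|_Z\le Cz_j$ and $\sum_j|u_j-u_j^*|_Z\le Cr$ at every point;
\item[(b)] if $x$ and $x'$ differ only in cell $l$, then $|u(x)-u(x')|_Z\le C\bar z_l$, and likewise for $u^*$;
\item[(c)] $\E|u^*(Y)|_Z^2\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The opening claims follow from the definitions, since each $\alpha$ lies in at most $k$ of the sets $I_j$. Any vector $v$ supported on $I_j$ satisfies $|v|_Z\le z_j\|v\|_\infty$.

The derivative of $\E_{\vartheta,j}\phi_\alpha$ with respect to $\vartheta_{\alpha'}$ is a conditional covariance. It is bounded by $C$ and vanishes unless $\alpha,\alpha'\in I_j$. Hence $|u_j-u_j^*|_Z\le Cz_j\|(\theta-\theta^*)_{(j)}\|_1$, and (a) follows from the Cauchy--Schwarz inequality.

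Entry $\alpha$ of $u$ depends only on the cells in $\bigcup_{j\in S_\alpha}\cN(j)$. So $u(x)-u(x')$ has bounded entries and is supported on $\bigcup_{j\in\cN(l)}I_j$, which gives (b).

Finally, $u_l^*(Y)$ has conditional mean zero given $Y_{-l}$. Therefore
\[
\E|u^*|_Z^2=\sum_l\E\big[(u^*-\E_l^*u^*)^\top Zu_l^*\big]\le C\sum_l\bar z_lz_l\le C.\qedhere
\]
\end{proof}

\begin{lemma}[Cellwise contamination]\label{LEM:cell}
Let $X\sim G_0$ be as in Assumption~\ref{ASS:cell}, and put $\chi_j=\max_{l\in\cN(j)}B_l$.
\begin{enumerate}
\item[(a)] If $g$ is bounded and does not depend on cell $j$, then $\E[(1-\chi_j)g(X)u_j^*(X)]=0$.\item[(b)] For $Z\in\cZ$, we have $\E|u(X)|_Z^2\le C(1+r)^2$ and $\E[\chi_j(1+|u(X)|_Z)]\le C\eta(1+r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $(B,U,Y_{-j})$, which determines $\chi_j$ and $X_{-j}$. If $\chi_j=0$, then $X_j=Y_j$ has conditional density $f_{\theta^*,j}(\cdot\mid Y_{-j})=f_{\theta^*,j}(\cdot\mid X_{-j})$. This proves (a).

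By Lemma~\ref{LEM:local},
\[
|u(X)|_Z\le|u^*(Y)|_Z+CV+Cr,\qquad V=\sum_lB_l\bar z_l .
\]
Assumption~\ref{ASS:cell} gives $\E V^2\le C(\eta+\eta^2d)$ and $\E[B_lV]\le C\eta(1+\eta\sqrt d)$. Part (b) now follows from \eqref{EQ:standing}, Lemma~\ref{LEM:local}(c) and the independence of $B$ and $Y$.
\end{proof}

\begin{lemma}[Smoothness of the weights]\label{LEM:smooth}
Let $\beta\le1$, $M,Z\in\cZ$ and $w=w_M$. The entries of $A_M$ are bounded by $C$, and at every point
\begin{align}
\Big|\sum_j\omega_ju_j-wu\Big|_Z&\le C,\label{EQ:smooth1}\\
\big|\langle Z,A_M\rangle-w|u|_Z^2\big|&\le C+C\sqrt w\,|u|_Z.\label{EQ:smooth2}
\end{align}
\end{lemma}

\begin{proof}
Each entry of $A_M$ is a sum of at most $k$ bounded terms.

Let $x'$ differ from $x$ only in cell $j$, and let primes denote values at $x'$. Put $s=\sqrt\beta|u|_M$ and $s'=\sqrt\beta|u'|_M$. Lemma~\ref{LEM:local}(b) gives $|s-s'|\le C\bar m_j\le C$. For $t\ge0$ with $|t-s|\le C$, we have $2te^{-t^2}\le Ce^{-s^2/2}$. By the mean value theorem,
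\[
|w'-w|\le C\bar m_j\sqrt w .
\]
Averaging over cell $j$ gives $|\omega_j-w|\le C\bar m_j$. Since $\sum_j\bar m_jz_j\le C$, this proves \eqref{EQ:smooth1}.

Next,
\[
|w'u'-wu|_Z\le|u'-u|_Z+|w'-w|\,|u|_Z\le C\bar z_j+C\bar m_j\sqrt w\,|u|_Z .
\]
The left side of \eqref{EQ:smooth2} equals $|\sum_j(\E_j(wu)-wu)^\top Zu_j|$. Inserting the last bound and $|u_j|_Z\le Cz_j$ proves \eqref{EQ:smooth2}.
\end{proof}

Let $\Gamma_j(x)$ be the covariance matrix of $\phi(x^{j\to y})$ when $y\sim\nu$. It is supported on $I_j\times I_j$. Each entry is bounded by $C$ and depends on at most $2k$ cells. Define $\mathcal E(a)=\sum_j\E[a^\top\Gamma_j(Y)a]$.

\begin{lemma}[Curvature]\label{LEM:curv}
For all $a$, $\mathcal E(a)\le C\|a\|_{1,2}^2$. If $a$ has no entries of order above $h$, then $\mathcal E(a)\ge c\|a^{[h]}\|_2^2$.
\end{lemma}

\begin{proof}
The upper bound is immediate. For the lower bound, let $P=e_\varnothing+\sum_{|S_\alpha|\le m}e_\alpha\phi_\alpha$ with $1\le m\le k$. We first show that
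\begin{equation}\label{EQ:top}
\E P(Y)^2\ge c\sum_{|S_\alpha|=m}e_\alpha^2 .
\end{equation}

Select each cell independently with probability $1/2$. In the graph defined by $\cN$, call a connected component of the selected cells a \emph{block} if it has at most $k$ cells. Given the selection and the cells of $Y$ outside all blocks, the blocks are independent. Each has a density bounded below by $c$ with respect to the corresponding power of $\nu$.

Consider the conditional Hoeffding decomposition $P=\sum_JP_J$ over sets $J$ of blocks. Its terms are orthogonal. Averaging $\phi_\alpha$ over a block replaces its factor on that block by a constant. Hence $P_J$ is a linear combination of $1$ and the statistics supported in $\bigcup J$.

Suppose that $|S_\alpha|=m$, that $S_\alpha\subseteq\bigcup J$, and that $S_\alpha$ meets every block of $J$. The coefficient of $\phi_\alpha$ in $P_J$ is then exactly $e_\alpha$, because $P$ has no term of higher order. Also $|J|\le k$. The density bound and orthonormality under $\nu$ show that the conditional second moment of $P_J$ is at least $c$ times the sum of $e_\alpha^2$ over such $\alpha$.

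Summing over $J$ counts every $\alpha$ of order $m$ whose cells all lie in blocks. For a given $\alpha$ this event has probability at least $c$, since it suffices to select $S_\alpha$ and none of its other neighbors. Taking expectations proves \eqref{EQ:top}.

By orthonormality, $a^\top\Gamma_j(x)a=\sum_{i=1}^qP_{j,i}(x)^2$, where
\[
P_{j,i}(x)=\sum_{\alpha\in I_j:\,\alpha_j=i}a_\alpha\prod_{l\in S_\alpha\setminus\{j\}}\phi_{\alpha_l}(x_l).
\]
If $h=1$, these are the entries of $a$ and the claim follows. Otherwise, apply \eqref{EQ:top} with $m=h-1$ and sum over $j$ and $i$.
\end{proof}

\begin{lemma}[Pruning]\label{LEM:prune}
If $v\in\cC$ has only entries of order $h$, then $\Pi v\in\Theta$ and, for every $\theta'\in\Theta$,
\[
\|\Pi v-\theta'^{[h]}\|_{1,2}\le C\|v-\theta'^{[h]}\|_2 .
\]
\end{lemma}

\begin{proof}
Clearly $\Pi v\in\Theta$. Suppose that $\alpha$ lies in the support of $\theta'^{[h]}$ and that $v_\alpha\ne0$ is discarded. For some $j\in S_\alpha$, at least $D$ other entries in $I_j$ are no smaller in absolute value. At least one of them, say $v_{\alpha'}$, lies outside that support. Each $\alpha'$ is used in this way at most $kD$ times.

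The discarded entries on the support therefore have squared norm at most $kD\|v-\theta'^{[h]}\|_2^2$. Hence $\|\Pi v-\theta'^{[h]}\|_2\le(1+\sqrt{kD})\|v-\theta'^{[h]}\|_2$. The two norms are equivalent on differences of elements of $\Theta$.
\end{proof}

\section{Proof of Results}\label{APP:proofs}

\subsection{Analysis of One Round}\label{APP:round}

Put $\ell=\{\log(nd)/N\}^{1/2}$ and
\[
\delta=\eps+\eta\sqrt d+\sqrt d\,\ell+\sqrt{\eps\xi},
\]
where $\xi=d\ell$ if the structure is unknown and $\xi=0$ if it is known.

\begin{proposition}\label{PROP:round}
There are positive constants $\beta_0,c_1,\eps_0,K$, depending only on $(k,D,\lambda,q,b)$, with the following property. If $\eps\le\eps_0$, $\|\theta-\theta^*\|_{1,2}\le r$ and $K\delta\le r\le kD\lambda\sqrt d$, then
\[
\|\theta_+-\theta^*\|_{1,2}\le r/2
\]
with probability at least $1-(nd)^{-2}$.
\end{proposition}

\begin{proof}
Take $K\ge1$, so that \eqref{EQ:standing} holds and $\eps\le r$. The constants $c$ and $C$ below do not depend on $\beta_0$, $\eps_0$ or $K$, which are chosen at the end. Each of the three concentration events below is arranged to fail with probability at most $(nd)^{-3}$.

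With known structure, every $Z\succeq0$ of trace at most $c_0$ belongs to $\cZ$. Indeed, a positive semidefinite $m\times m$ matrix has entrywise $1$-norm at most $m$ times its trace, while $|I_j|\le kD$ and $p\le kDd$. Thus $Z_t$, $M_t$ and $M$ belong to $\cZ$ under both \eqref{EQ:ftrl} and \eqref{EQ:mmw}.

\medskip\noindent\emph{Step 1: the mean of $A_t$ measures the outliers.}
Let $\bar A_t=\E_GA_{M_t}$, which is the conditional mean of $A_t$ given the past. Put
\[
R_t(Z)=\eps\,\E_H\big[w_{M_t}|u|_Z^2\big].
\]
The function $g_j=\E_j(w_{M_t}u)$ does not depend on cell $j$, and $|g_j|_Z\le|u|_Z+C$ by Lemma~\ref{LEM:local}(b). In $\langle Z,A_{M_t}\rangle=\sum_jg_j^\top Zu_j$, substitute
\[
u_j=(u_j-u_j^*)+\chi_ju_j^*+(1-\chi_j)u_j^* .
\]
Under $G_0$, the last term contributes zero by Lemma~\ref{LEM:cell}(a). Lemmas~\ref{LEM:local}(a) and~\ref{LEM:cell}(b) then give
\[
\big|\E_{G_0}\langle Z,A_{M_t}\rangle\big|\le Cr(1+r)+C\eta(1+r)\sum_jz_j\le Cr(1+r).
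\]
Under $H$ we use \eqref{EQ:smooth2}, whose right side is at most $C+\frac12w|u|_Z^2$. Since $\eps\le r$, for all $Z\in\cZ$,
\begin{equation}\label{EQ:sandwich}
\tfrac12R_t(Z)-Cr(1+r)\le\langle Z,\bar A_t\rangle\le\tfrac32R_t(Z)+Cr(1+r).
\end{equation}

\medskip\noindent\emph{Step 2: a regret bound.}
Let $\cZ'=\cZ$ for unknown structure, and $\cZ'=\{Z\succeq0:\tr Z=c_0\}$ for known structure. We claim that, with the required probability, all $Z\in\cZ'$ satisfy
\begin{equation}\label{EQ:regret}
\sum_{t\le N}\langle Z-Z_t,\bar A_t\rangle\le\frac14\sum_{t\le N}\{R_t(Z)+R_t(Z_t)\}+CN\{r(1+r)+\xi\}.
\end{equation}

\emph{Unknown structure.} We use the standard bound for following the regularized leader (Shalev-Shwartz, 2012, Theorem~2.11). If the regularizer $\Psi\ge0$ is $\sigma$-strongly convex in some norm and the linear gains have dual norm at most $\Lambda$, the regret after $N$ steps is at most $\max\Psi+N\Lambda^2/\sigma$.

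For $1<\tau\le2$, the function $\frac12\|\cdot\|_\tau^2$ is $(\tau-1)$-strongly convex in $\|\cdot\|_\tau$. Also $\|Z\|_\tau\le d$ on $\cZ$. The dual exponent is $1+2\log p$, so the dual norm of $A_t$ is at most $e$ times its largest absolute entry. Therefore
\[
\sum_t\langle Z-Z_t,A_t\rangle\le Cd\sqrt{N\log p}.
\]
Apply Azuma's inequality to each entry of $\sum_t(A_t-\bar A_t)$, whose increments are bounded by $C$. Apply it also to $\sum_t\langle Z_t,A_t-\bar A_t\rangle$, whose increments are bounded by $Cd$. By a union bound and $\|Z\|_1\le d$, replacing $A_t$ by $\bar A_t$ costs at most $Cd\sqrt{N\log(nd)}=CN\xi$. Since $\log p\le C\log(nd)$, this proves \eqref{EQ:regret}.

\emph{Known structure.} Here $\|u\|_2^2\le Cd$. Applying \eqref{EQ:smooth2} to $c_0aa^\top$ for unit vectors $a$ shows that $\widetilde A_t-w_{M_t}uu^\top$ has operator norm at most $C\sqrt d$. Hence $\widetilde A_t$ has operator norm at most $Cd$, and
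\[
\widetilde A_t^2\preceq Cd\,(w_{M_t}uu^\top+I).
\]
Let $W_t$ be the conditional mean of $\widetilde A_t^2$ given the past. By Lemma~\ref{LEM:cell}(b),
\begin{equation}\label{EQ:W}
\langle Z,W_t\rangle\le Cd\{R_t(Z)+(1+r)^2\},\qquad Z\in\cZ'.
\end{equation}
Choose $c_1$ so small that $\gamma\widetilde A_t$ has operator norm at most one. Replace $\bar A_t$ by its symmetric part, which does not change $\langle Z,\bar A_t\rangle$. The two processes
\begin{gather*}
\tr\exp\Big(\gamma\sum_{s\le t}\widetilde A_s\Big)\cdot\exp\Big(-\sum_{s\le t}\langle Z_s/c_0,\gamma\bar A_s+\gamma^2W_s\rangle\Big),\\
\tr\exp\Big(\sum_{s\le t}(\gamma\bar A_s-\gamma\widetilde A_s-\gamma^2W_s)\Big)
\end{gather*}
are supermartingales starting at $p$. Both statements use $e^y\le1+y+y^2$ for $|y|\le1$. The first then follows from the Golden--Thompson inequality $\tr e^{J+V}\le\tr(e^Je^V)$. The second follows from the consequence $\E\tr e^{J+V}\le\tr\exp(J+\log\E e^V)$ of Lieb's theorem, valid for fixed symmetric $J$ and random symmetric $V$ (Tropp, 2011).

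By Markov's inequality, the logarithms of both processes at $t=N$ are at most $C\log(nd)$ with the required probability. We use $\log\tr e^J\ge\langle Z/c_0,J\rangle$ in each and add, obtaining
\[
\sum_t\langle Z-Z_t,\bar A_t\rangle\le\gamma\sum_t\langle Z+Z_t,W_t\rangle+C\gamma^{-1}\log(nd).
\]
Since $d\ell^2\le r^2$, the last term is at most $CNr(1+r)/c_1$. For small enough $c_1$, \eqref{EQ:W} now gives \eqref{EQ:regret}. We fix this $c_1$ and absorb it into $C$.

\medskip\noindent\emph{Step 3: the learned metric controls the outliers.}
We have $|u|_{Z_t}^2\le Cd$ and $\beta\le r^{-2}$. Thus, for large $K$,
\[
\beta|u|_{Z_t}^2/N\le Cd\ell^2/r^2\le C/K^2\le1 .
\]
Put $M_{N+1}=M$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,
\[
\eps\,\E_Hw_{M_t}-\eps\,\E_Hw_{M_{t+1}}\ge\frac\beta{2N}R_t(Z_t).
\]
Summing over $t$ gives $\sum_tR_t(Z_t)\le2N\eps/\beta$. Together, \eqref{EQ:sandwich} and \eqref{EQ:regret} give
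\[
\frac14\sum_tR_t(Z)\le\frac74\sum_tR_t(Z_t)+CN\{r(1+r)+\xi\},\qquad Z\in\cZ'.
\]
Moreover $M\succeq M_t$, so $w_M\le w_{M_t}$ for every $t$. Taking $Z$ proportional to $aa^\top$, we conclude that
\begin{equation}\label{EQ:controlled}
\eps\,\E_H\big[w_M(a^\top u)^2\big]\le C\{\eps/\beta+r(1+r)+\xi\}\qquad\text{whenever }\|a\|_{1,2}\le1 .
\end{equation}

\medskip\noindent\emph{Step 4: the slope and curvature of $L$.}
Condition on the first batch, so that the functions $\omega_j$ are fixed. Put
\[
\kappa=\beta_0+\beta_0^{-1/2}\big(K^{-1/2}+\eps_0^{1/2}\big).
\]
The gradient $\nabla L(\theta^*)$ is the mean of $\psi=\sum_j\omega_ju_j^*$ over the second batch. Let $\widehat\Gamma_j$ be the mean of $\omega_j\Gamma_j$ over that batch. By Hoeffding's inequality and a union bound, with the required probability every entry of $\nabla L(\theta^*)$ and of the $\widehat\Gamma_j$ is within $C\ell$ of its expectation.

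Let $\|a\|_{1,2}\le1$. The sampling error of $a^\top\nabla L(\theta^*)$ is then at most $C\sqrt d\,\ell$. By Lemma~\ref{LEM:cell}(a),
\[
|\E_{G_0}a^\top\psi|\le C\sum_j\|a_{(j)}\|_1\E\chi_j\le C\eta\sqrt d .
\]
Lemma~\ref{LEM:local}(a) and \eqref{EQ:smooth1} give $|a^\top\psi|\le w_M|a^\top u|+C(1+r)$ at every point. By the Cauchy--Schwarz inequality and \eqref{EQ:controlled},
\[
\eps\,\E_H|a^\top\psi|\le C\Big\{\beta_0^{-1/2}\eps(1+r)+\sqrt{\eps r(1+r)}+\sqrt{\eps\xi}\Big\}.
\]
Since $\eps(1+r)\le(K^{-1}+\eps_0)r$ and $\delta\le r/K$, these three bounds yield
\begin{equation}\label{EQ:slope}
|a^\top\nabla L(\theta^*)|\le C\kappa r\,\|a\|_{1,2}\qquad\text{for all }a .
\end{equation}

Next, $1-\omega_j\le\beta(|u|_M+C)^2$ by Lemma~\ref{LEM:local}(b). Hence $\E_{G_0}(1-\omega_j)\le C\beta_0$ by Lemma~\ref{LEM:cell}(b). Each entry of $\Gamma_j$ is bounded and depends on at most $2k$ cells. So each entry of $\widehat\Gamma_j-\E\Gamma_j(Y)$ has absolute value at most $C(\ell+\eps+\eta+\beta_0)$. The hypothesis $K\delta\le r\le kD\lambda\sqrt d$ gives $\ell+\eta\le C/K$. Therefore
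\begin{equation}\label{EQ:curvature}
\mathcal E(a)-C\kappa\|a\|_{1,2}^2\le\sum_ja^\top\widehat\Gamma_ja\le C\|a\|_{1,2}^2 .
\end{equation}

For $\vartheta\in\cC$, all conditional densities lie between $c$ and $C$. The matrix $-\nabla^2L(\vartheta)$ is a weighted average of conditional covariances of $\phi$, so it lies between $c\sum_j\widehat\Gamma_j$ and $C\sum_j\widehat\Gamma_j$. By Taylor's theorem, \eqref{EQ:slope} and \eqref{EQ:curvature},
\begin{equation}\label{EQ:taylor}
-C\kappa r^2-C\|\vartheta-\theta^*\|_{1,2}^2\le L(\vartheta)-L(\theta^*)\le C\kappa r^2-c\,\mathcal E(\vartheta-\theta^*)
\end{equation}
for every $\vartheta\in\cC$ within a fixed multiple of $r$ of $\theta^*$ in $\|\cdot\|_{1,2}$. Lemma~\ref{LEM:prune} with $\theta'=\theta$ shows that $\|\theta_+^{[h]}-\theta^{[h]}\|_{1,2}\le Cr$ for each $h$. Thus \eqref{EQ:taylor} applies at every feasible point of the $k$ maximizations.

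\medskip\noindent\emph{Step 5: descent through the orders.}
Let $e_h=\sum_{i\ge h}\|(\theta_+-\theta^*)^{[i]}\|_{1,2}$, so that $e_{k+1}=0$. Consider the maximization at order $h$, with maximizer $\widetilde\theta$. Let $\theta^\circ$ agree with $\theta_+$ above order $h$ and with $\theta^*$ elsewhere. It is feasible, so $L(\widetilde\theta)\ge L(\theta^\circ)$. By \eqref{EQ:taylor},
\[
\mathcal E(\widetilde\theta-\theta^*)\le C(\kappa r^2+e_{h+1}^2).
\]
The function $\mathcal E^{1/2}$ is a seminorm, and $\mathcal E(\theta^\circ-\theta^*)\le Ce_{h+1}^2$. Hence the same bound holds for $\mathcal E(\widetilde\theta-\theta^\circ)$. This difference has no entries of order above $h$, so Lemma~\ref{LEM:curv} gives
\[
\|(\widetilde\theta-\theta^*)^{[h]}\|_2^2\le C(\kappa r^2+e_{h+1}^2).
\]
Lemma~\ref{LEM:prune} with $\theta'=\theta^*$ now gives $e_h^2\le C(\kappa r^2+e_{h+1}^2)$. After $k$ steps,
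\[
\|\theta_+-\theta^*\|_{1,2}\le e_1\le C\sqrt\kappa\,r .
\]
Choose $\beta_0$ small, and then $K$ large and $\eps_0$ small, so that $C\sqrt\kappa\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{THM:main}}\label{APP:main}

Let $\theta^{(s)}$ be the input to round $s$, so that $\theta^{(0)}=0$ and $\theta^{(T)}=\widehat\theta_n$. Initially $\|\theta^{(0)}-\theta^*\|_{1,2}\le r_0$. Let $s_*$ be the first $s<T$ with $r_s<K\delta$, and let $s_*=T$ if there is none. Each round uses fresh observations. By Proposition~\ref{PROP:round} and induction,
\[
\|\theta^{(s_*)}-\theta^*\|_{1,2}\le r_{s_*}
\]
with probability at least $1-T(nd)^{-2}\ge1-1/(nd)$. Also $r_{s_*}\le\max(K\delta,r_0/n)\le C\delta$, because $\delta\ge\sqrt{d/n}$.

Whatever the data, Lemma~\ref{LEM:prune} with $\theta'=\theta^{(s)}$ gives $\|\theta^{(s+1)}-\theta^{(s)}\|_{1,2}\le Cr_s$. The remaining rounds therefore move the estimate by at most $2Cr_{s_*}$ in total. Hence $\|\widehat\theta_n-\theta^*\|_2\le C\delta$. Since $\ell\le C\ell_n$, both assertions follow. \qed

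\subsection{Proof of Proposition~\ref{PROP:lower}}

We use the two-point argument customary for contamination models (see Chen, Gao and Ren, 2018), within the submodel of independent cells with means $\tanh\theta_j$.

The mixture $(1-\eps)F_0+\eps F_0(\cdot\mid x_1=1)$ equals the clean law with parameter $(\operatorname{artanh}\eps,0,\ldots,0)$. Replacing each cell of $F_0$ by $1$, independently with probability $\eta$, produces the clean law with all fields equal to $\operatorname{artanh}\eta$. Every clean law is itself allowed by Assumptions~\ref{ASS:cell}--\ref{ASS:case}. We thus have indistinguishable pairs of parameters at distances at least $\eps$ and $\eta\sqrt d$, and the maximal risk is at least half of each distance.

Finally, take clean data and fields in $\{\pm1/(4\sqrt n)\}^d$. Neighboring vertices of this cube give sample distributions at Kullback--Leibler divergence at most $1/8$. Assouad's lemma gives expected error at least $c\sqrt{d/n}$. The largest of the three lower bounds is at least their average. \qed

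\subsection{Proof of Corollary~\ref{COR:tv}}

Put $a=\widehat\theta_n-\theta^*$ and $g=(f_{\widehat\theta_n}/f_{\theta^*})^{1/2}$. Changing cell $j$ changes $\log g$ by at most $C\|a_{(j)}\|_1\le C$. Hence $|g-\E_j^*g|\le C\|a_{(j)}\|_1\,g$. Taking expectations under $F_{\theta^*}$ and using $\E g^2=1$, we get
\[
d_{\rm TV}(F_{\widehat\theta_n},F_{\theta^*})^2\le1-(\E g)^2=\Var g\le CC_P\|a\|_{1,2}^2\le CC_P\|a\|_2^2 .
\]
Theorem~\ref{THM:main} completes the proof. \qed

\subsection{Proof of Proposition~\ref{PROP:dpd}}

At $\theta=0$, every conditional probability is $1/2$. Entry $\alpha$ of $u_{0,j}$ is $\phi_\alpha$ if $j\in S_\alpha$ and zero otherwise. Put $V_\alpha=\sum_{j\in S_\alpha}v_j$.

The gradient of the objective at the observation $y$ has entries $-(1+\beta)2^{-\beta}V_\alpha\phi_\alpha(y)$. The $\phi_\alpha$ are orthonormal under $F_0$, so the expected Hessian is $(1+\beta)2^{-\beta}\operatorname{diag}(V_\alpha)$. The influence function is therefore $\phi(y)$, all of whose entries are $\pm1$.

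If only external fields are present, the population objective is, up to a constant, a weighted sum of univariate density power divergences. Each is minimized by matching the marginal law, which has mean $\eps$. Every field is then estimated as $\operatorname{artanh}\eps$. \qed

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alqallaf, F., Van Aelst, S., Yohai, V.~J. and Zamar, R.~H. (2009). Propagation of outliers in multivariate data. \emph{Ann. Statist.} 37, 311--331.

Baddeley, A.~J. (2000). Time-invariance estimating equations. \emph{Bernoulli} 6, 783--808.

Balakrishnan, S., Du, S.~S., Li, J. and Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. \emph{COLT}.

Barp, A., Briol, F.-X., Duncan, A., Girolami, M. and Mackey, L. (2019). Minimum Stein discrepancy estimators. \emph{NeurIPS}.

Basu, A., Harris, I.~R., Hjort, N.~L. and Jones, M.~C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.

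Besag, J. (1975). Statistical analysis of non-lattice data. \emph{The Statistician} 24, 179--195.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. \emph{STOC}.

Chatterjee, S. (2007). Estimation in spin glasses: a first step. \emph{Ann. Statist.} 35, 1931--1946.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.

Chen, Z., Liu, K. and Vigoda, E. (2021). Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. \emph{STOC}.

Cheng, Y., Diakonikolas, I., Kane, D.~M. and Stewart, A. (2018). Robust learning of fixed-structure Bayesian networks. \emph{NeurIPS}.

Diakonikolas, I., Kamath, G., Kane, D.~M., Li, J., Moitra, A. and Stewart, A. (2018). Robustly learning a Gaussian: getting optimal error, efficiently. \emph{SODA}.

Diakonikolas, I., Kane, D.~M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

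Diakonikolas, I., Kane, D.~M., Stewart, A. and Sun, Y. (2021). Outlier-robust learning of Ising models under Dobrushin's condition. \emph{COLT}.

Diakonikolas, I., Kane, D.~M. and Sun, Y. (2022). Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. \emph{COLT}.

Dong, Y., Hopkins, S.~B. and Li, J. (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. \emph{NeurIPS}.

Ghosh, A., Agostinelli, C. and Basu, A. (2026). A composite divergence approach to robust multivariate estimation under cellwise and casewise contamination. arXiv:2608.18914.

Goel, S., Kane, D.~M. and Klivans, A.~R. (2019). Learning Ising models with independent failures. \emph{COLT}.

Klivans, A.~R. and Meka, R. (2017). Learning graphical models using multiplicative weights. \emph{FOCS}.

Prasad, A., Srinivasan, V., Balakrishnan, S. and Ravikumar, P. (2020). On learning Ising models under Huber's contamination model. \emph{NeurIPS}.

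Shalev-Shwartz, S. (2012). Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.} 4, 107--194.

Sly, A. and Sun, N. (2014). Counting in two-spin models on $d$-regular graphs. \emph{Ann. Probab.} 42, 2383--2416.

Tropp, J.~A. (2011). Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 262--270.

Vuffray, M., Misra, S. and Lokhov, A.~Y. (2020). Efficient learning of discrete graphical models. \emph{NeurIPS}.

Wang, J., Pati, D. and Bhattacharya, A. (2026). Calibration-free robust Bayesian inference for discrete unnormalized models. arXiv:2610.09214.
\par}

\end{document}
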